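\documentclass[parskip=half, twoside=false]{scrartcl}

\usepackage{amssymb,amsthm,mathtools}
\usepackage{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tp}{^{\mathsf{T}}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Ls}{\Lambda^{s}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bA}{\boldsymbol{A}}
\newcommand{\bF}{\boldsymbol{F}}
\newcommand{\bG}{\boldsymbol{G}}
\newcommand{\bI}{\boldsymbol{I}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bone}{\boldsymbol{1}}
\newcommand{\hT}{\widehat{T}}
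\newcommand{\hv}{\widehat{v}}
\newcommand{\hpi}{\widehat{\pi}}
\newcommand{\hbF}{\widehat{\bF}}
\newcommand{\wt}{\widetilde}

\title{Optimal Design for Estimating the Marginal Likelihood from Local Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Umbrella sampling, bridge sampling and the Gibbs sampler learn about a marginal likelihood from draws of the latent variables at chosen hyperparameter values. We determine where these draws should be taken and how accurate the result can be. We consider exact independent draws, bounded finite-dimensional posterior expectations, and all sequential procedures that use only the draws and ratios of unnormalized densities. For a fixed model satisfying a fourth-moment condition, the local asymptotic minimax squared error from $N$ draws is $D^2/N$, where $D$ is a norm of Kantorovich type. A two-stage eigenvector estimator comes arbitrarily close to this constant, with a finite-sample guarantee. We then consider regular models in which a draw carries Fisher information of order $n\to\infty$ about the hyperparameters while the log marginal likelihood stays Lipschitz. For functions of the hyperparameters, in any fixed dimension, the minimax error is asymptotically $nW^2/N$ whenever $N/n\to\infty$. Here $W$ is an optimal transport cost in the Fisher--Rao metric, and the optimal designs are the transport densities. Regular grids and the existing allocation rule can lose unbounded factors. In contrast, with Gaussian windows and a log-concave collective variable, no procedure improves on the worst-case variance of the Gibbs sampler by more than a universal constant.
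\par\vskip\baselineskip\noindent
\textbf{Keywords:} umbrella sampling, normalizing constants, optimal design, optimal transport, Gibbs sampler
\par\vskip\baselineskip\noindent
\textbf{MSC2020 subject classifications:} Primary 65C05, 62K05; Secondary 62C20, 49Q22
\end{abstract}

\section{Introduction}
\label{sec:intro}

Anyone who estimates a marginal likelihood by stratified Monte Carlo must decide at which hyperparameter values to sample. This article solves that design problem, in the local asymptotic minimax sense, for exact independent draws. There are two main contributions. The first is the exact optimal error for a fixed model, over all designs and all estimators, together with a sequential method that approaches it. The second shows that under strong dependence between latent variables and hyperparameters, the design problem becomes one of optimal transport.

Let $\theta\in\Theta$ denote latent variables, with dominating measure $\mu$, and let $\lambda\in\Lambda\subset\R^d$ denote hyperparameters. We are given positive, jointly measurable functions $\psi_\lambda(\theta)$, typically $p(y|\theta,\lambda)p(\theta|\lambda)$. The marginal likelihood and the \emph{local densities} are
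\[
 z(\lambda)=\int\psi_\lambda\dd\mu<\infty,\qquad \pi_\lambda=\psi_\lambda/z(\lambda).
\]
We assume that $z(\lambda)$ and $\psi_\lambda(\theta)$ are continuous in $\lambda$. The prior $p(\mathrm{d}\lambda)$ may be discrete and need not charge all of $\Lambda$. We set $\Psi=\int\psi_\lambda\,p(\mathrm{d}\lambda)$ and assume $0<\int\Psi\dd\mu<\infty$. The posteriors of $\lambda$ and $\theta$ are then $u(\mathrm{d}\lambda)\propto z(\lambda)p(\mathrm{d}\lambda)$ and $m\propto\Psi$. A density and its probability measure share a symbol.

The target is
\[
 T=m(\phi),\qquad \phi:\Theta\to\R^k,\quad |\phi|\le1,
\]
where $|\cdot|$ is the Euclidean norm. We speak of a \emph{hyperparameter target} if $\phi=\Psi^{-1}\int\chi(\lambda)\psi_\lambda\,p(\mathrm{d}\lambda)$ with $|\chi|\le1$, so that $T=u(\chi)$. If $p$ is uniform on an evaluation grid of $k$ points and $\chi$ is the vector of their indicators, then $T$ is the normalized marginal likelihood on that grid. The case $k=2$ is equivalent to a Bayes factor.

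One way to estimate $T$ is to run the Gibbs sampler, which allocates its draws according to $u$. Another is to fix a simulation grid and combine the local draws by the estimator of \citet{vardi} or by the eigenvector method for umbrella sampling (EMUS) of \citet{thiede}. \citet{psw} extend EMUS to a functional estimator on $\Lambda$, relate it to the Gibbs sampler, and prove its consistency. They also sketch a sequential allocation scheme and leave its development open. Their article is our starting point.

To compare such methods we use the model of \citet{kong}. A \emph{procedure} with budget $N$ chooses $\lambda_1\in\Lambda$, receives $\theta_1\sim\pi_{\lambda_1}$, chooses $\lambda_2$ in the light of what it has seen, and so on. After $N$ conditionally independent draws it returns $\hT$. It may randomize and may use $\psi$, $p$ and $\phi$ freely, but it learns about $\mu$ only through the draws. Any factor that is free of $\lambda$ can be absorbed into $\mu$, so this amounts to using only ratios $\psi_\lambda/\psi_{\lambda'}$. All the methods above qualify, as do bridge sampling, path sampling and their adaptive variants. The local minimax risk is
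\[
 \mathcal R_N(\varepsilon)=\inf_{\text{procedures}}\ \sup_{|h|_\infty\le\varepsilon}\E_h|\hT-T_h|^2,
\]
where the subscript means that $\mu$ is replaced by $e^h\mu$.

For $g,g':\Theta\to\R^k$, write $\Cov_\lambda(g,g')=\pi_\lambda\ip{g-\pi_\lambda g}{g'}$ and $\Var_\lambda(g)=\Cov_\lambda(g,g)$. For $\Lambda'\subset\Lambda$ define
\begin{equation}
\label{eq:D}
\begin{gathered}
 \Gamma(g)=m\ip{\phi-T}{g},\\
 D(\Lambda')=\sup\{\Gamma(g): g\text{ bounded},\ \Var_\lambda(g)\le1\text{ for all }\lambda\in\Lambda'\},
\end{gathered}
\end{equation}
and put $D=D(\Lambda)$. This is a Kantorovich--Rubinstein norm in which local variances take the place of a Lipschitz constant. Under a fourth-moment condition, Theorem~\ref{thm:fixed} shows that $N\mathcal R_N(\varepsilon)$ approaches $D^2$ as $N\to\infty$ and then $\varepsilon\to0$. The upper bound rests on Theorem~\ref{thm:seq}, a finite-sample result for a sequential version of EMUS.

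Theorem~\ref{thm:transport} treats hyperparameter targets in regular models whose local densities have Fisher information of order $n\to\infty$ and whose log marginal likelihood stays Lipschitz. A grid on which neighbouring local densities overlap then has of the order of $n^{d/2}$ points. We show that any budget with $N/n\to\infty$ reaches the optimal error $nW^2/N$, for every fixed $d$. For scalar $\chi$, the constant $W$ is the cost of transporting the positive part of $(\chi-T)u$ to its negative part in the limiting Fisher--Rao metric. The draws should be placed along the transport paths, however small the posterior is there.

Finally, Theorem~\ref{thm:gibbs} identifies how much stratification can gain over the Gibbs sampler in the worst case over targets.

\section{Eigenvector methods with a pseudo-prior}
\label{sec:emus}

Section~\ref{ssec:est} defines the estimator and Section~\ref{ssec:error} gives its error in variational form. Section~\ref{ssec:design} optimizes this expression, and Section~\ref{ssec:lit} discusses earlier work. In Sections~\ref{sec:emus} and~\ref{sec:seq}, every simulation grid $\Ls\subset\Lambda$ has $2\le L<\infty$ points, indexed by $\ell$, and satisfies
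\[
 (4Int)\qquad \int\frac{\Psi^4}{(\sum_{\ell=1}^L\psi_\ell)^3}\dd\mu<\infty .
\]
This condition passes to larger grids. It is automatic if the prior is supported on the grid. For compact $\Lambda$ it is weaker than the condition (Sup8Int) of \citet{psw}.

\subsection{The estimator}
\label{ssec:est}

Let $q$ be a positive vector on the grid, which we call the \emph{pseudo-prior}, and put $\psi_q=\sum_\ell q_\ell\psi_\ell$ and $\kappa_j=q_j\psi_j/\psi_q$. Let $\hpi_\ell$ be the empirical measure of $N_\ell$ draws from $\pi_\ell$. The matrix $\hbF_{ij}=\hpi_i(\kappa_j)$ is positive and stochastic. With $\hv$ its stationary probability vector, set
\begin{equation}
\label{eq:est}
 \hT=\frac{\sum_\ell\hv_\ell\,\hpi_\ell(\phi\Psi/\psi_q)}{\sum_\ell\hv_\ell\,\hpi_\ell(\Psi/\psi_q)} .
\end{equation}
Note that $|\hT|\le1$. When $q$ is the prior evaluated on the grid, this is the estimator of expectations in \citet{psw}, with the integral over $\lambda$ carried out exactly.

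\subsection{Error analysis}
\label{ssec:error}

Let $v$ be the probability vector with $v_\ell\propto q_\ell z_\ell$, and let $m_v=\sum_\ell v_\ell\pi_\ell$. Then $\kappa_j=v_j\pi_j/m_v$, and $\bF_{ij}=\pi_i(\kappa_j)$ is the transition matrix of the griddy Gibbs sampler with prior $q$. With $e=(\phi-T)m/m_v$, define
\begin{gather*}
 \bA(v)=\diag(v)(\bI-\bF)=m_v(\diag\kappa-\kappa\kappa\tp),\\
 \bb(v)=m_v(\kappa e\tp),\qquad c(v)=m_v|e|^2 .
\end{gather*}
The matrix $\bA(v)$ is symmetric and positive semidefinite, its kernel is spanned by $\bone$, and $\bone\tp\bb(v)=0$. Hence $\bG=\bA(v)^+\bb(v)$, defined with the pseudoinverse, solves $\bA(v)\bG=\bb(v)$. Denote its rows by $\bG_j\in\R^k$ and put $g_v=e+\sum_j\kappa_j\bG_j$.

A \emph{design} is a probability measure $w$ on $\Lambda$. Its criterion is
\begin{equation}
\label{eq:V}
 V(w)=\sup_{g\text{ bounded}}\Big\{2\Gamma(g)-\int\Var_\lambda(g)\,w(\mathrm{d}\lambda)\Big\}.
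\end{equation}
This function is convex, and rescaling $g$ shows that
\begin{equation}
\label{eq:mono}
 w'\ge tw\quad\Longrightarrow\quad V(w')\le V(w)/t .
\end{equation}

\begin{proposition}
\label{prop:error}
For every positive probability vector $v$ on the grid,
\begin{gather}
 \Gamma(g)=\sum_\ell v_\ell\Cov_\ell(g_v,g)\quad\text{for all }g\in L^2(m_v),\label{eq:foc}\\
 V(v)=\sum_\ell v_\ell\Var_\ell(g_v)=c(v)+\tr\{\bb(v)\tp\bA(v)^+\bb(v)\},\label{eq:Vformula}\\
 \hT-T=\frac{\sum_\ell\hv_\ell(\hpi_\ell-\pi_\ell)(g_v)}{\sum_\ell\hv_\ell\,\hpi_\ell(m/m_v)} .\label{eq:error}
\end{gather}
\end{proposition}

\begin{proof}
Row $\ell$ of $\bA\bG=\bb$ reads $\bG_\ell-(\bF\bG)_\ell=\pi_\ell(e)$, that is, $\pi_\ell(g_v)=\bG_\ell$. Therefore
\[
 \sum_\ell v_\ell\Cov_\ell(g_v,g)=m_v\ip{g_v-\textstyle\sum_\ell\kappa_\ell\bG_\ell}{g}=m_v\ip{e}{g}=\Gamma(g).
\]
The expression maximized in \eqref{eq:V} thus equals $\sum_\ell v_\ell\{\Var_\ell(g_v)-\Var_\ell(g-g_v)\}$. Bounded functions are dense in $L^2(m_v)$, which gives the first equality in \eqref{eq:Vformula}. The second follows by evaluating $\Gamma(g_v)=m_v\ip{e}{g_v}$.

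By \eqref{eq:est}, $\hT-T$ is $\sum_\ell\hv_\ell\hpi_\ell(e)$ divided by the denominator in \eqref{eq:error}. Now $\hpi_\ell(e)=\hpi_\ell(g_v)-(\hbF\bG)_\ell$ and $\hv\tp\hbF\bG=\hv\tp\bG$, which proves \eqref{eq:error}.
\end{proof}

We will need one measure of the connectivity of the grid. Let $m_0=L^{-1}\sum_\ell\pi_\ell$, and let $\tau\ge1$ be the inverse spectral gap of $\bF$ when $v$ is uniform. The number $\tau$ depends only on the local densities, so it is unaffected by the values of $z$. Pointwise minimization gives
\begin{equation}
\label{eq:Avar}
 \ba\tp\bA(v)\ba=\min_g\sum_\ell v_\ell\,\pi_\ell\{(g-\ba_\ell)^2\},
\end{equation}
and consequently
\begin{equation}
\label{eq:gap}
 \ba\tp\bA(v)\ba\ge\frac{t|\ba|^2}{L\tau}\qquad\text{if }\ba\perp\bone\text{ and }\min_\ell v_\ell\ge t/L .
\end{equation}
Taking $v$ uniform and $\ba_\ell=\pi_\ell g-m_0g$, coordinate by coordinate, we also obtain
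\begin{equation}
\label{eq:poincare}
 \Var_{m_0}(g)\le\frac{1+\tau}{L}\sum_\ell\Var_\ell(g).
\end{equation}

\subsection{The design problem}
\label{ssec:design}

If $N_\ell/N\to w_\ell>0$, then by \eqref{eq:error} the limiting covariance of $\sqrt N(\hT-T)$ has trace $\sum_\ell v_\ell^2\Var_\ell(g_v)/w_\ell$. For fixed $q$, its infimum over $w$ is $U(v)^2$, where
\[
 U(v)=\sum_\ell v_\ell\Var_\ell(g_v)^{1/2}.
\]
This is the optimization behind the allocation rule of \citet{thiede} and \citet{psw}. By \eqref{eq:foc} and the Cauchy--Schwarz inequality,
\[
 D(\Ls)^2\le U(v)^2\le V(v).
\]
When $q$ is the prior, the first inequality can lose an unbounded factor, as Example~\ref{ex:shortcut} in Appendix~\ref{app:toy} shows. The remedy is to move the pseudo-prior together with the allocation. The choice $q_\ell=w_\ell/z_\ell$ gives $v=w$ and asymptotic variance $V(w)$, and minimizing this removes the loss.

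\begin{proposition}
\label{prop:dual}
On any grid, $\min_wV(w)=D(\Ls)^2$. If $\Ls_1\subset\Ls_2\subset\cdots$ are grids whose union is dense in $\Lambda$, then $D(\Ls_j)\downarrow D<\infty$. Hence $D^2$ is the infimum of $V$ over all designs. Moreover, with $m_0$ the mixture for $\Ls_1$, some $g\in L^2(m_0)$ has $\Gamma(g)=D$ and $\sup_\lambda\Var_\lambda(g)\le1$.
\end{proposition}

\begin{proof}
The expression in \eqref{eq:V} is concave in $g$ and affine in $w$, and the simplex is compact. By the minimax theorem \citep{fan},
\[
 \min_wV(w)=\sup_g\{2\Gamma(g)-\max_\ell\Var_\ell(g)\}=D(\Ls)^2 .
\]
By (4Int), $\Gamma$ is continuous on $L^2(m_0)$, so $D(\Ls_1)<\infty$ by \eqref{eq:poincare}. Choose $g_j$ feasible for $D(\Ls_j)$, with $m_0g_j=0$ and $\Gamma(g_j)\ge D(\Ls_j)-1/j$. This sequence is bounded in $L^2(m_0)$. By weak compactness and Mazur's lemma, convex combinations of its tails converge to some $g$, in $L^2(m_0)$ and $\mu$-almost everywhere. Thus $\Gamma(g)=\lim_jD(\Ls_j)$.

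The functional
\[
 \Var_\lambda(g)=\tfrac12\iint|g(\theta)-g(\theta')|^2\pi_\lambda(\theta)\pi_\lambda(\theta')\dd\mu\dd\mu
\]
is convex in $g$. Fatou's lemma gives $\Var_\lambda(g)\le1$ on $\bigcup_j\Ls_j$. A second application, using continuity in $\lambda$, extends this to $\Lambda$. Projecting the values of $g$ onto a large ball does not increase any variance and changes $\Gamma(g)$ arbitrarily little. Hence $\Gamma(g)\le D$, while $D\le D(\Ls_j)$ trivially. Finally, testing \eqref{eq:V} with $D$ times a feasible function in \eqref{eq:D} shows that $V(w)\ge D^2$ for every design.
\end{proof}

For a single temperature or precision parameter, the optimal designs are discrete. The proof is in Appendix~\ref{app:finite}.

\begin{proposition}
\label{prop:finite}
Let $\Lambda=[\lambda_-,\lambda_+]$ and $\psi_\lambda=e^{-\lambda H}$ with $H\ge0$, and suppose that $z$ is finite in a neighbourhood of $\lambda_-$. For a hyperparameter target with $D>0$, the criterion $V$ attains its minimum, and every minimizer has finite support.
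\end{proposition}

\subsection{Related design methods}
\label{ssec:lit}

For a given grid and allocation, the efficiency of the Vardi estimator is classical \citep{gvw,kong,tan}. It is also known that updating the weights of EMUS leads to that estimator \citep{thiede,dinner}. Proposition~\ref{prop:error} puts the resulting variance in a form suited to design. Finite-sample bounds for a given design have recently been obtained by \citet{micaletto} for the Vardi estimator and by \citet{lee} for EMUS. \citet{guo} give upper and lower bounds on the worst-case number of draws for one-parameter Gibbs families. Our concern is the exact constant for each model when the design is free.

The closest earlier result is that of \citet{gelman}. For a single ratio of normalizing constants, they show that the best path sampling estimator follows a Fisher--Rao geodesic. \citet{shenfeld} arrive at the same geometry for bridge sampling. For a whole surface, \citet{lindahl} propose to sample uniformly with respect to a Riemannian metric, and \citet{buta} discuss the difficulty of selecting a grid. \citet{xu} optimizes a finite network of independently measured free energy differences. To our knowledge, optimality among all sequential procedures has not been established for general posterior expectations.

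Several of our tools are standard elsewhere. Proposition~\ref{prop:dual} is an infinite-dimensional instance of the duality of \citet{elfving}. The equivalence between optimal conductors and the transport flows of \citet{beckmann} is due to \citet{bouchitte}. The analyticity argument for Proposition~\ref{prop:finite} follows \citet{smith}.

\section{The sequential estimator}
\label{sec:seq}

Both the optimal design and its pseudo-prior depend on the unknown $\mu$. Given a grid, a budget $N$ and a number $\delta\in(0,1/2]$, the following procedure estimates them from a pilot sample.

\begin{enumerate}
\item Take $\lfloor\delta N/L\rfloor$ draws at each grid point, and let $\widehat m_0$ be their pooled empirical measure. Compute the Vardi estimates $\wt z$ and $\wt\mu$, which solve
\[
 \wt\mu=\frac{\widehat m_0}{L^{-1}\sum_j\psi_j/\wt z_j},\qquad \wt z_\ell=\int\psi_\ell\dd\wt\mu .
\]
They exist and are unique up to scale because the $\psi_\ell$ are positive \citep{vardi}.
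\item Let $\wt V$ be the criterion \eqref{eq:Vformula} for the model with dominating measure $\wt\mu$. Let $\wt w$ minimize this convex function over the set $\mathcal W_\delta$ of probability vectors with all entries at least $\delta/L$.
\item Take $N_\ell=\lfloor(1-\delta)N\wt w_\ell\rfloor$ new draws at each grid point. Return \eqref{eq:est}, computed from these draws with $q_\ell=\wt w_\ell/\wt z_\ell$.
\end{enumerate}

\begin{theorem}
\label{thm:seq}
Assume (4Int) and let $R=\|m/m_0\|_{L^4(m_0)}$. There is an absolute constant $C$ such that, for all $N\ge2L/\delta$, the sequential estimator satisfies
\[
 N\E|\hT-T|^2\le\frac{D(\Ls)^2}{(1-\delta)^2}+C\Big(\frac{kL\tau R}{\delta}\Big)^{C}N^{-1/5}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:seq}. If the prior is supported on the grid, then $R\le L$. The remainder is then controlled by $k$, $L$, $\delta$ and $\tau$ alone, whatever the dimension of $\theta$ and however deep the valleys of the marginal likelihood.

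\section{Optimality theory}
\label{sec:theory}

We now identify the minimax error in two regimes. Both lower bounds come from the following form of the van Trees inequality \citep{gill}.

\begin{lemma}
\label{lem:vt}
Let $g:\Theta\to\R^k$ satisfy $|g|\le1$, let $0<\delta\le1/4$, and put $\mu_t=e^{\ip tg}\mu$ for $t\in[-\delta/\sqrt k,\delta/\sqrt k]^k$. Suppose that a procedure always satisfies $\sum_{i\le N}\Var_{\lambda_i}(g)\le\Sigma$, with the variances computed under $\mu$. Then
\[
 \sup_t\E_t|\hT-T(t)|^2\ge\frac{(\Gamma(g)-14\delta)_+^2}{e^{2\delta}\Sigma+10k^2/\delta^2}.
\]
\end{lemma}

\begin{proof}
Since $|\ip tg|\le\delta$, tilting changes each $\pi_\lambda$ and $m$ by a factor in $[e^{-2\delta},e^{2\delta}]$. Write $\pi_{\lambda,t}$ and $m_t$ for the tilted measures. The likelihood ratio of the observations with respect to $t=0$ is $\prod_ie^{\ip t{g(\theta_i)}}/\pi_{\lambda_i}(e^{\ip tg})$. Its score is the martingale $\sum_i\{g(\theta_i)-\pi_{\lambda_i,t}(g)\}$, whose expected squared norm is at most $e^{2\delta}\Sigma$.

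Give $t$ the product of squared-cosine densities on the cube. This prior vanishes on the boundary, and its Fisher information has trace at most $10k^2/\delta^2$. Let $Z$ be the sum of the scores of prior and likelihood, so that $\E|Z|^2\le e^{2\delta}\Sigma+10k^2/\delta^2$. Integration by parts in $t$ gives $\E\ip{\hT-T(t)}{Z}=\E\operatorname{div}T(t)$, where
\[
 \operatorname{div}T(t)=\tfrac12\iint\ip{\phi(\theta)-\phi(\theta')}{g(\theta)-g(\theta')}\dd m_t\dd m_t
 \ge\Gamma(g)-2(e^{4\delta}-1).
\]
Since $2(e^{4\delta}-1)\le14\delta$, the Cauchy--Schwarz inequality completes the proof.
\end{proof}

\subsection{Fixed-model optimality}

\begin{theorem}
\label{thm:fixed}
If some finite grid satisfies (4Int), then
\[
 \lim_{\varepsilon\downarrow0}\liminf_{N\to\infty}N\mathcal R_N(\varepsilon)
 =\lim_{\varepsilon\downarrow0}\limsup_{N\to\infty}N\mathcal R_N(\varepsilon)=D^2 .
\]
\end{theorem}

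\begin{proof}
Let $g$ be feasible in \eqref{eq:D} for $\Lambda$, with $\Gamma(g)>0$. Apply Lemma~\ref{lem:vt} to $g/|g|_\infty$, with $\Sigma=N/|g|_\infty^2$ and $\delta\le\varepsilon$. Letting $N\to\infty$ and then $\delta\to0$ gives $\liminf_NN\mathcal R_N(\varepsilon)\ge\Gamma(g)^2$. Taking the supremum over $g$ proves the lower bound for every $\varepsilon>0$.

For the upper bound, fix a grid, a positive design $w$ on it, and $\delta$. Over the tilts with $|h|_\infty\le\varepsilon\le1$, the constant $R$ stays bounded, and so does $\tau$ by \eqref{eq:Avar}. In each tilted model $D(\Ls)^2\le V(w)$, and by \eqref{eq:Vformula} the tilted value of $V(w)$ converges uniformly to the untilted one as $\varepsilon\to0$. Theorem~\ref{thm:seq} therefore gives
\[
 \lim_{\varepsilon\downarrow0}\limsup_{N\to\infty}N\mathcal R_N(\varepsilon)\le V(w)/(1-\delta)^2 .
\]
By \eqref{eq:mono} and Proposition~\ref{prop:dual}, the infimum of the right-hand side over $\delta$, $w$ and the grid is $D^2$.
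\end{proof}

\subsection{Optimality under strong dependence}
\label{ssec:transport}

Theorem~\ref{thm:seq} is informative only when the budget is large compared with the grid, which is restrictive if the local densities are narrow. We therefore consider a sequence of models indexed by $n$, usually omitting the index. We fix $\Lambda=[0,1]^d$, a prior probability measure $p$, and a hyperparameter target $\chi$. Write $S(\lambda,\theta)=\nabla_\lambda\log\psi_\lambda(\theta)$ and $\zeta_n(\lambda)=\log\{z(\lambda)/z(0)\}$. We assume the following for some constant $B$, with all bounds and limits uniform in $\lambda$.

\begin{description}
\item[(Score)] $\psi_\lambda(\theta)$ is continuously differentiable in $\lambda$, $\int\sup_\lambda|\nabla\psi_\lambda|\dd\mu<\infty$, and $\pi_\lambda|S|^8\le Bn^4$. The covariance matrix of $S/\sqrt n$ under $\pi_\lambda$ converges to a continuous, positive definite $I(\lambda)$.
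\item[(Lip)] $|\nabla\zeta_n|\le B$ and $\zeta_n\to\zeta$.
\item[(Eff)] Some statistic $\widehat\lambda(\theta)\in\R^d$ satisfies $n\,\pi_\lambda\{(\widehat\lambda-\lambda)(\widehat\lambda-\lambda)\tp\}\to I(\lambda)^{-1}$ and $\pi_\lambda|\widehat\lambda-\lambda|^4\le B/n^2$.
\end{description}

Condition (Eff) says that $\lambda$ can be estimated efficiently from the latent variables. It is used only for lower bounds. Condition (Lip) allows the posterior to be multimodal. Example~\ref{ex:harmonic} verifies all three conditions for umbrella sampling with stiff Gaussian windows.

In this subsection let $u\propto e^\zeta p$ be the limiting posterior, and put $\alpha=(\chi-u(\chi))u$. This is an $\R^k$-valued measure of total mass zero. For a continuously differentiable $f:\R^d\to\R^k$ with compact support, write $\|\nabla f\|_I^2=\tr(\nabla f\,I^{-1}\nabla f\tp)$. Define
\[
 W=W(\alpha,I)=\sup\Big\{\int\ip f{\mathrm{d}\alpha}:\ \|\nabla f\|_I\le1\text{ on }\Lambda\Big\}.
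\]
Thus $W$ is the norm of the functional $\nabla f\mapsto\int\ip f{\mathrm{d}\alpha}$ on a subspace of the continuous matrix fields on $\Lambda$. By the Hahn--Banach and Riesz theorems, there are a design $w$ and a field $J(\lambda)\in\R^{k\times d}$ such that
\begin{equation}
\label{eq:flow}
 \int f\dd\alpha=\int J\nabla f\dd w\quad\text{for all scalar }f\in C^1(\Lambda),
 \qquad\tr(JIJ\tp)=W^2\quad w\text{-a.e.}
\end{equation}
We call any such $w$ a \emph{transport density}. For $k=1$, Kantorovich duality identifies $W$ with the Wasserstein-1 distance between $\alpha_+$ and $\alpha_-$ in the Riemannian metric $I$. A transport density is then obtained by spreading mass by arc length along the geodesics of an optimal plan \citep[Chapter~4]{santambrogio}.

Let $\mathcal R_{n,N}(\varepsilon)$ be the minimax risk over the tilts of model $n$ for which $|h|_\infty\le\varepsilon$ and the log marginal likelihood has gradient bounded by $B+1$.

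\begin{theorem}
\label{thm:transport}
Assume (Score), (Lip) and (Eff), and let $n\to\infty$ with $N/n\to\infty$.
\begin{enumerate}
\item[(a)] We have
\[
 \lim_{\varepsilon\downarrow0}\liminf_{n\to\infty}\frac Nn\mathcal R_{n,N}(\varepsilon)
 =\lim_{\varepsilon\downarrow0}\limsup_{n\to\infty}\frac Nn\mathcal R_{n,N}(\varepsilon)=W^2 .
\]
The limit is attained by a procedure that is not given $\zeta$ or $I$.
\item[(b)] Suppose that $\lambda_1,\dots,\lambda_N$ are fixed in advance and that their empirical measure converges weakly to $w$. For every $\varepsilon>0$, the lower limit of $N/n$ times the minimax risk with this design is at least
\[
 V_\infty(w)=\sup_f\frac{(\int\ip f{\mathrm{d}\alpha})^2}{\int\|\nabla f\|_I^2\dd w},\qquad\text{with }0/0=0 .
\]
If $W>0$, then $V_\infty(w)>W^2$ unless $w$ is a transport density.
\item[(c)] If $d\ge2$, $\alpha$ is nonzero with finite support, and $w$ has a bounded Lebesgue density, then $V_\infty(w)=\infty$.
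\end{enumerate}
\end{theorem}

Part (c) applies to the marginal likelihood on a fixed evaluation grid. With two or more hyperparameters, spreading the draws evenly over an increasingly fine regular grid loses an unbounded factor in this regime, whichever estimator is used.

\begin{proof}
We begin with the lower bounds. Fix $f$, rescaled so that $|f|\le1$ and $\int\ip f{\mathrm{d}\alpha}\ge0$, and put $g=f(\widehat\lambda)$. By (Eff) and the uniform continuity of $\nabla f$, uniformly in $\lambda$,
\[
 \pi_\lambda g\to f(\lambda),\qquad
 n\Var_\lambda(g)\le n\,\pi_\lambda|g-f(\lambda)|^2\to\|\nabla f(\lambda)\|_I^2 .
\]
For a hyperparameter target, $\Gamma(g)=\int\ip{\pi_\lambda g}{\alpha_n(\mathrm{d}\lambda)}$, where $\alpha_n$ is defined as $\alpha$ with $\zeta_n$ in place of $\zeta$. Hence $\Gamma(g)\to\int\ip f{\mathrm{d}\alpha}$.

The tilts in Lemma~\ref{lem:vt} change $\nabla\zeta_n$ by the covariance of $S$ and $e^{\ip tg}$ under $\pi_\lambda$, divided by $\pi_\lambda(e^{\ip tg})$. This has norm at most
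\[
 e^{2\delta}\delta\{\Var_\lambda(g)\,\pi_\lambda|S|^2\}^{1/2}=O(\delta),
\]
uniformly in $n$. For small $\delta$ the tilts therefore belong to the class defining $\mathcal R_{n,N}(\varepsilon)$. We may take
\[
 \Sigma=\frac Nn\Big\{\sup_\Lambda\|\nabla f\|_I^2+o(1)\Big\}\ \text{in (a)},\qquad
 \Sigma=\frac Nn\Big\{\int\|\nabla f\|_I^2\dd w+o(1)\Big\}\ \text{in (b)}.
\]
Let $n\to\infty$, then $\delta\to0$, and take the supremum over $f$. This proves both lower bounds.

Suppose that $V_\infty(w)\le W^2$. The Riesz theorem in $L^2(w)$ gives a field $J$ satisfying the first identity in \eqref{eq:flow}, with $\int\tr(JIJ\tp)\dd w\le W^2$. That identity and the definition of $W$ imply $W\le\int\tr(JIJ\tp)^{1/2}\dd w$. Equality thus holds in the Cauchy--Schwarz inequality, so $\tr(JIJ\tp)=W^2$ almost everywhere. This proves (b).

For (c), points have zero capacity when $d\ge2$. There are therefore smooth functions with arbitrarily small Dirichlet energy that equal one at a given atom of $\alpha$ and vanish at the others. Multiplying them by the vector mass of that atom gives $V_\infty(w)=\infty$.

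The upper bound in (a) is proved in Appendix~\ref{app:transport}.
\end{proof}

The procedure in (a) works as follows. A pilot that uses a vanishing fraction of the budget gives rough estimates of $\zeta$ and $I$. By \eqref{eq:flow} and the identity $\pi_\lambda(S)=\nabla\zeta_n$, the first-order error of the plug-in estimate can be estimated without bias by averaging scores. Each score uses one draw, at a point sampled from the estimated transport density. Under (Lip) alone the higher-order errors need not be negligible, so we estimate them separately, again with a vanishing fraction of the budget.

\subsection{Comparison with the Gibbs sampler}

With suprema taken over bounded non-constant scalar $g$, define
\[
 \tau_{\mathrm G}=\sup_g\frac{\Var_m(g)}{\int\Var_\lambda(g)\,u(\mathrm{d}\lambda)},\qquad
 \tau_*=\sup_g\frac{\Var_m(g)}{\sup_\lambda\Var_\lambda(g)} .
\]
The first quantity is the inverse spectral gap of the Gibbs sampler. The worst-case asymptotic variance of its ergodic averages, relative to $\Var_m(\phi)$, is $2\tau_{\mathrm G}-1$. Part (a) below, combined with Theorem~\ref{thm:fixed}, shows that $\tau_*$ plays the same role for the best procedure. The effect of optimal stratification is thus to replace a posterior average by a supremum.

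\begin{theorem}
\label{thm:gibbs}
\begin{enumerate}
\item[(a)] Over non-constant scalar targets, $\sup_\phi D^2/\Var_m(\phi)=\tau_*\le\tau_{\mathrm G}$.
\item[(b)] Let $\Lambda$ be convex and let $\psi_\lambda$ be continuously differentiable in $\lambda$, with $\int\sup_\lambda|\nabla\psi_\lambda|\dd\mu<\infty$. If $\varrho$ is the Fisher--Rao distance of the local densities, then
\[
 \tau_*\le1+\tfrac12\iint\varrho(\lambda,\lambda')^2\,u(\mathrm{d}\lambda)\,u(\mathrm{d}\lambda').
\]
\item[(c)] Let $\Lambda=\R^d$ with a flat prior, and let $\psi_\lambda(\theta)=\Nor(\lambda;\xi(\theta),\sigma^2\bI)$. Suppose that $\mu$ is a probability measure under which $\xi$ has a log-concave density with bounded support. Then $\tau_{\mathrm G}\le C\tau_*$ for a universal constant $C$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (a), exchange the suprema over $\phi$ and $g$. For given $g$, the ratio $\Gamma(g)^2/\Var_m(\phi)$ has maximum $\Var_m(g)$, attained at $\phi\propto g$.

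For (b), suppose that $\Var_\lambda(g)\le1$ for all $\lambda$. Along a path $\gamma$, the derivative of $\pi_\gamma g$ is $\Cov_\gamma(g,\ip S{\dot\gamma})$. Thus $\lambda\mapsto\pi_\lambda g$ is 1-Lipschitz for $\varrho$, and the law of total variance gives the bound.

For (c), let $C_P$ be the Poincar\'e constant of the law of $\xi$. Under the joint posterior, $\lambda=\xi+\sigma Z$ with $Z$ an independent standard Gaussian vector. For bounded $f$, put $\bar f(x)=\E f(x+\sigma Z)$. Bessel's inequality gives $\sigma^2|\nabla\bar f(x)|^2\le\Var f(x+\sigma Z)$, and so
\[
 \Var f(\lambda)\le(1+C_P/\sigma^2)\E\Var\{f(\lambda)\mid\theta\}.
\]
The two marginal chains of a Gibbs sampler have the same spectral gap. Hence $\tau_{\mathrm G}\le1+C_P/\sigma^2$, a bound known from \citet{chen}.

By the theorem of \citet{milman}, every log-concave law satisfies $C_P\le C\sup\Var f(\xi)$, where the supremum is over 1-Lipschitz $f$ and $C$ is universal. Under $\pi_\lambda$, the density of $\xi$ is a log-concave function times a Gaussian density with covariance $\sigma^2\bI$. The inequality of \citet{brascamp} therefore gives $\Var_\lambda f(\xi)\le\sigma^2$ for such $f$. It follows that $C_P/\sigma^2\le C\tau_*$. Finally $\tau_*\ge1$, as one sees by taking $g$ to be the indicator of a set of posterior probability $1/2$.
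\end{proof}

By (b), valleys of the posterior cost no more than the distance across them. By (c), strong dependence alone can make every procedure as slow as the Gibbs sampler, up to a constant factor.

\section{Discussion}

We have found the smallest asymptotic error with which a bounded posterior expectation can be estimated from local draws, and designs that achieve it. The results suggest two changes to current practice. The weights that define the EMUS matrix should be updated together with the allocation. Under strong dependence and with several hyperparameters, draws should follow Fisher--Rao transport paths, including through regions of negligible posterior mass.

The theory has several limitations. We count exact independent draws, and ignore both the cost of density evaluations and that of solving the design problem. Autocorrelated local samplers are not covered. The lower bounds do not apply to methods that exploit $\mu$ directly, such as reparameterization or Laplace approximation. We have not optimized the exponents in Theorem~\ref{thm:seq}, and the convergence in our proof of Theorem~\ref{thm:transport} becomes slow as $d$ grows. How the two procedures perform at moderate budgets remains to be studied numerically.

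\appendix

\section{Appendix on examples}
\label{app:toy}

\begin{example}[Reallocation alone is not enough]
\label{ex:shortcut}
Let $\mu$ be Lebesgue measure on $\R$ and let $M\ge2$. The grid consists of $\psi_\ell=\Nor(\theta;\ell,1)$ for $\ell=0,\dots,M$ and one further function $\psi_*=\epsilon\,\Nor(\theta;0,M^2)$. Take a flat prior on the grid and $\phi=\operatorname{sign}(\theta-M/2)$. Then $D(\Ls)^2$ is bounded by an absolute constant, whereas $\liminf_{\epsilon\to0}U(u)^2\ge M^2/16$.
\end{example}

\begin{proof}
Let $\bar m$ be the uniform mixture of $\pi_0,\dots,\pi_M$. With $x$ the distance from $\theta$ to $[0,M]$, we have $\bar m(\theta)\le CM^{-1}e^{-x^2/2}$ and $\theta^2/M^2\le2+x^2/2$. Thus $\bar m\le C\pi_*$ and $m\le C\pi_*$ for an absolute $C$. It follows that $\Gamma(g)^2\le\Var_m(g)\le C\Var_*(g)$, which proves the first claim.

Centering $g$ at $\bar mg$ gives
\[
 \Var_m(g)\le(1-u_*)\Var_{\bar m}(g)+(1+C)u_*\Var_*(g).
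\]
By \eqref{eq:poincare} for the narrow windows, $V(u)$ is therefore bounded as $\epsilon\to0$. Now \eqref{eq:foc} with $g(\theta)=\theta$ gives $\Gamma(g)\le U(u)+M\{u_*V(u)\}^{1/2}$. As $\epsilon\to0$, the last term vanishes and $\Gamma(g)\to\bar m|\theta-M/2|\ge M/4$.
\end{proof}

\begin{example}[Stiff Gaussian windows]
\label{ex:harmonic}
Let $\mu$ be a probability measure under which $\xi(\theta)\in\R^d$ has a positive density with Lipschitz logarithm, and let $\psi_\lambda=\exp(-n|\lambda-\xi|^2/2)$. Then (Score), (Lip) and (Eff) hold, with $I$ the identity matrix and $\widehat\lambda=\xi$.
\end{example}

\begin{proof}
Here $S=n(\xi-\lambda)$ and $|\nabla\psi_\lambda|\le\sqrt n$. Under $\pi_\lambda$, the density of $\sqrt n(\xi-\lambda)$ at $x$ is within a factor $\exp\{C(1+|x|)/\sqrt n\}$ of the standard Gaussian density, uniformly in $\lambda$. This gives (Score) and (Eff). The function $z$ is proportional to a Gaussian smoothing of the density of $\xi$. Smoothing does not increase the Lipschitz constant of the logarithm and changes the logarithm by $O(n^{-1/2})$, which gives (Lip).
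\end{proof}

\section{Appendix for discrete designs}
\label{app:finite}

\begin{proof}[Proof of Proposition~\ref{prop:finite}]
We have $\pi_\lambda\le C\pi_{\lambda_-}$ on $\Lambda$, so (4Int) holds for the grid $\{\lambda_-,\lambda_+\}$. For the same reason the supremum in \eqref{eq:V} may be taken over $L^2(\pi_{\lambda_-})$. The criterion $V$ is a supremum of weakly continuous functions on a compact set of designs, so it has a minimizer.

Let $w$ be any minimizer and let $g$ be the function from Proposition~\ref{prop:dual}. Testing \eqref{eq:V} with $Dg$ gives
\[
 2D^2-D^2\int\Var_\lambda(g)\dd w\le V(w)=D^2 .
\]
The function $\lambda\mapsto\Var_\lambda(g)$ is continuous and at most one on $\Lambda$. It therefore equals one on the support of $w$, and $Dg$ attains the supremum in \eqref{eq:V}. With $\alpha=(\chi-T)u$, the first-order condition is
\[
 D\int\{g(\theta)-\pi_\lambda g\}\pi_\lambda(\theta)\,w(\mathrm{d}\lambda)=\int\pi_\lambda(\theta)\,\alpha(\mathrm{d}\lambda)\qquad\mu\text{-a.e.}
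\]
Solving for $g$ shows that it is a continuous function of $H\in[0,\infty)$, with
\[
 |g|\le C\Big\{1+e^{-\lambda_-H}\Big/\int e^{-\lambda H}w(\mathrm{d}\lambda)\Big\}.
\]
As a rational expression in Laplace transforms, $\Var_\lambda(g)$ is analytic on $(\lambda_-,\infty)$. If $\lambda_-$ belongs to the support of $w$, then $|g|\le C_\epsilon e^{\epsilon H}$ for every $\epsilon>0$, and analyticity extends past $\lambda_-$. In both cases $\Var_\lambda(g)$ is analytic on an open half-line that contains the support of $w$.

As $\lambda\to\infty$, the law of $H$ under $\pi_\lambda$ decreases stochastically to a point mass at the essential infimum of $H$. Since $g$ is continuous in $H$ and grows at most exponentially, $\Var_\lambda(g)\to0$. This analytic function is therefore not identically one, and it takes the value one only finitely often on the compact support of $w$.
\end{proof}

\section{Appendix for the sequential estimator}
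\label{app:seq}

We prove Theorem~\ref{thm:seq}. Put $K=kL\tau R/\delta$ and $\eta=N^{-1/5}$. In this appendix, $X\lesssim Y$ and $X=O(Y)$ mean $|X|\le CK^CY$ for an absolute constant $C$. Since $|\hT-T|\le2$, the theorem is trivial when $N\lesssim1$. We may therefore assume that $N$ exceeds a sufficiently large fixed polynomial in $K$. Every local sample has size at least $N/(4K)$.

We use two standard bounds. First, $n$ independent centered random vectors satisfy $\E|\sum_iX_i|^4\le3n\sum_i\E|X_i|^4$. Hence an average of at least $N/(4K)$ independent terms with fourth moments $O(1)$ satisfies
\begin{equation}
\label{eq:cheb}
 \mathbb P(|\text{average}-\text{mean}|>\eta)\lesssim N^{-2}\eta^{-4}=\eta/N .
\end{equation}
Second, let $f_w$ be real functions indexed by a subset of $[0,1]^L$, with $|f_w|\le H$ and $|f_w-f_{w'}|\le H|w-w'|_\infty$. The empirical measure $\hpi$ of $n$ independent draws from $\pi$ then satisfies
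\begin{equation}
\label{eq:max}
 \E\sup_w|(\hpi-\pi)f_w|\le C(L/n)^{1/2}\|H\|_{L^2(\pi)}
\end{equation}
\citep[Example~19.7 and Corollary~19.35]{vdv}.

Put $x_\ell=\pi_\ell/m_0$ and $\rho=m/m_0$, so that $\sum_\ell x_\ell=L$. By \eqref{eq:Vformula} and \eqref{eq:gap}, $V(w)\lesssim1$ whenever $\min_\ell w_\ell\ge\delta/(2L)$.

\emph{Step 1: the pilot normalizing constants.}
Scale $\wt z$ so that the vector $y=\log(z/\wt z)$ is orthogonal to $\bone$. The Vardi equations say that $y$ minimizes the convex function
\[
 \Phi(y)=\widehat m_0\Big(\log\sum_je^{y_j}x_j\Big)-\frac1L\sum_jy_j .
\]
The entries of $\nabla\Phi(0)$ and $\nabla^2\Phi(0)$ are averages of independent bounded variables. Their means are zero and the entries of $\bA(\bone/L)$, respectively. Let $E_1$ be the event that all these averages, together with $\widehat m_0(\rho)$ and $\widehat m_0(\phi\rho)$, are within $\eta$ of their means. By \eqref{eq:cheb}, $\mathbb P(E_1^c)\lesssim\eta/N$.

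On $E_1$, \eqref{eq:gap} shows that the eigenvalues of $\nabla^2\Phi(0)$ on $\bone^\perp$ are at least $1/(2L\tau)$. The quadratic form of $\nabla^2\Phi(y')$ is an average of variances under probabilities proportional to $e^{y'_j}x_j$. Thus $\nabla^2\Phi(y')\succeq e^{-2}\nabla^2\Phi(0)$ for $|y'|\le1$. For such $y'\perp\bone$,
\[
 \Phi(y')-\Phi(0)\ge-\sqrt L\,\eta|y'|+\frac{|y'|^2}{4e^2L\tau}.
\]
The right-hand side is positive on a sphere of radius $O(\eta)$, so $|y|\lesssim\eta$ by convexity.

\emph{Step 2: the fitted design.}
For $w\in\mathcal W_\delta$ put $\sigma_w=\sum_\ell w_\ell x_\ell\in[\delta,L]$. The quantities $c(w)$, $\bb_j(w)$ and $\bA_{ij}(w)$ are the $m_0$-integrals of
\begin{equation}
\label{eq:integrands}
 \frac{|\phi-T|^2\rho^2}{\sigma_w},\qquad
 \frac{w_jx_j\rho\,(\phi-T)}{\sigma_w},\qquad
 w_ix_i1_{\{i=j\}}-\frac{w_iw_jx_ix_j}{\sigma_w}.
\end{equation}
These functions and their derivatives in $w$ are $O(1+\rho^2)$ on $\mathcal W_\delta$. The fitted quantities are given by the same formulas, with $\widehat m_0$ in place of $m_0$ and with
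\[
 \wt x_\ell=\frac{e^{y_\ell}x_\ell}{\bar y},\qquad
 \wt\rho=\frac{\rho/\bar y}{\widehat m_0(\rho/\bar y)},\qquad
 \wt T=\widehat m_0(\phi\wt\rho),\qquad
 \text{where }\bar y=\frac1L\sum_je^{y_j}x_j .
\]
On $E_1$ the ratios $\wt x_\ell/x_\ell$ and $\wt\rho/\rho$ are $1+O(\eta)$ uniformly in $\theta$, and $|\wt T-T|\lesssim\eta$. The fitted integrands therefore differ from \eqref{eq:integrands} by $O(\eta(1+\rho^2))$.

Let $Z$ be the largest error in an entry of the fitted $c$, $\bb$ or $\bA$, over all $w\in\mathcal W_\delta$. Applying \eqref{eq:max} at each grid point gives
\[
 \E[Z1_{E_1}]\lesssim\eta+N^{-1/2}\lesssim\eta .
\]
Suppose that $Z\le\delta/(2L^2\tau)$. By \eqref{eq:gap}, the true and fitted matrices $\bA(w)$ then have eigenvalues at least $\delta/(2L\tau)$ on $\bone^\perp$, and both annihilate $\bone$. Their pseudoinverses differ by $O(Z)$, and \eqref{eq:Vformula} gives $\sup_{\mathcal W_\delta}|\wt V-V|\lesssim Z$. If $Z$ is larger, then $V(\wt w)\lesssim1\lesssim Z$. In both cases,
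\begin{equation}
\label{eq:fitted}
 V(\wt w)\le\min_{\mathcal W_\delta}V+O(Z)\le\frac{D(\Ls)^2}{1-\delta}+O(Z).
\end{equation}
The last inequality follows from \eqref{eq:mono} by mixing an optimal design with the uniform one.

\emph{Step 3: the main sample.}
Condition on a pilot in $E_1$. The pseudo-prior corresponds to $v_\ell\propto\wt w_\ell e^{y_\ell}$, so $v_\ell/\wt w_\ell=1+O(\eta)$. It follows that
\[
 v_\ell\ge\frac\delta{2L},\qquad V(v)\le(1+O(\eta))V(\wt w),\qquad N_\ell\ge(1-O(\eta))(1-\delta)Nv_\ell .
\]
Let $E_2$ be the event that all entries of $\hbF$, and all the averages $\hpi_\ell(m/m_v)$, are within $\eta$ of their means. Since $\pi_\ell\{(m/m_v)^4\}\le L(2R/\delta)^4$, the conditional probability of $E_2^c$ is $O(\eta/N)$.

Put $\ba_\ell=\hv_\ell/v_\ell$. Then $\ba\tp\bA(v)=\hv\tp(\hbF-\bF)$, whose entries are at most $\eta$ in absolute value on $E_2$. By \eqref{eq:gap}, $\ba$ is within $O(\eta)$ of a constant vector. Since $\sum_\ell v_\ell\ba_\ell=1$, we get $\ba_\ell=1+O(\eta)$. The denominator in \eqref{eq:error} is then also $1+O(\eta)$. Hence, on $E_2$,
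\[
 |\hT-T|\le\Big|\sum_\ell X_\ell\Big|+O(\eta)\sum_\ell|X_\ell|,\qquad X_\ell=v_\ell(\hpi_\ell-\pi_\ell)(g_v).
\]
The $X_\ell$ are conditionally independent and centered, and $(\sum_\ell|X_\ell|)^2\le L\sum_\ell|X_\ell|^2$. Therefore
\[
 \E\big[|\hT-T|^21_{E_2}\,\big|\,\text{pilot}\big]
 \le(1+O(\eta))\sum_\ell\frac{v_\ell^2\Var_\ell(g_v)}{N_\ell}
 \le\frac{(1+O(\eta))V(\wt w)}{(1-\delta)N}.
\]
Insert \eqref{eq:fitted} and average over the pilot. The complements of $E_1$ and $E_2$ contribute $O(\eta/N)$ to the risk. This gives $N\E|\hT-T|^2\le D(\Ls)^2/(1-\delta)^2+O(\eta)$. \qed

\section{Appendix for strong dependence}
\label{app:transport}

We prove the upper bound in Theorem~\ref{thm:transport}(a). Put
\[
 s=N/n,\qquad r=3d+7,\qquad\eta=s^{-1/r}.
\]
Fix $\varepsilon\in(0,1]$ and a model in the class defining $\mathcal R_{n,N}(\varepsilon)$. Denote its local densities by $\pi'_\lambda$, its target by $T'$, and its log marginal likelihood, normalized to vanish at $0$, by $\zeta'$. Constants $C$ depend only on $d$, $k$, $B$ and $I$. All statements hold for sufficiently large $n$, uniformly over the class.

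Since $\pi'_\lambda/\pi_\lambda\in[e^{-2\varepsilon},e^{2\varepsilon}]$, we have $\pi'_\lambda|S|^8\le Cn^4$. The covariance matrix of $S$ under $\pi'_\lambda$ lies between $e^{-2\varepsilon}$ and $e^{2\varepsilon}$ times that under $\pi_\lambda$. Moreover $\pi'_\lambda(S)=\nabla\zeta'(\lambda)$, $|\nabla\zeta'|\le B+1$ and $|\zeta'-\zeta|\le3\varepsilon$.

For a scalar $f\in C^1(\Lambda)$, a \emph{path draw at $\lambda$ relative to $f$} is the variable
\[
 \ip\lambda{S(t\lambda,\theta)-\nabla f(t\lambda)},\qquad t\sim\operatorname{Uniform}[0,1],\quad\theta\sim\pi'_{t\lambda}.
\]
It costs one local draw and has mean $\zeta'(\lambda)-f(\lambda)+f(0)$. If $|\nabla f|\le C$, its fourth moment is at most $Cn^2$.

\emph{Step 1: the pilot.}
Take a regular grid of spacing $1/\lceil1/\eta\rceil$, and divide $\eta N$ draws equally among its points, rounding down. At each point, use half of the draws to estimate $\zeta'$ by averaging path draws relative to zero. Use the other half to average $SS\tp/n$. Each average has of the order of $\eta^{d+1}N$ terms.

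Let $E$ be the event that every entry of every average is within $\eta$ of its mean. The fourth-moment inequality and a union bound give
\[
 \mathbb P(E^c)\le C\eta^{-d}\,\frac{n^2}{(\eta^{d+1}N)^2\eta^4}=C\eta/s .
\]
Round all entries to multiples of $\eta$. Only countably many outcomes are then possible, so the selection in Step~2 raises no question of measurability.

Interpolate the rounded values using a smooth nonnegative partition of unity with bounded overlap. Its members are supported within $C\eta$ of their grid points and have gradients at most $C/\eta$. Call the results $\wt\zeta$ and $\wt I$, and return zero if $\wt I$ is not everywhere positive definite. Put $\Delta=\zeta'-\wt\zeta+\wt\zeta(0)$. On $E$,
\begin{equation}
\label{eq:pilot}
 |\Delta|\le C\eta,\qquad|\nabla\wt\zeta|+|\nabla\Delta|\le C,\qquad
 e^{-3\varepsilon}I\preceq\wt I\preceq e^{3\varepsilon}I .
\end{equation}
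The gradient bound holds because the gradients of the partition sum to zero and neighbouring values differ by at most $C\eta$. From now on we condition on a pilot in $E$.

Define the probability measure $\wt u\propto e^{\wt\zeta}p$, and put $\wt T=\wt u(\chi)$ and $\wt\alpha=(\chi-\wt T)\wt u$. Then
\[
 T'=\wt T+\frac XY,\qquad
 X=\int\Delta\dd\wt\alpha+\int(e^\Delta-1-\Delta)\dd\wt\alpha,\qquad
 Y=\int e^\Delta\dd\wt u,
\]
where $|X|\le C\eta$ and $|Y-1|\le C\eta$.

\emph{Step 2: the linear term.}
Choose $(w,J)$ satisfying \eqref{eq:flow} for $(\wt\alpha,\wt I)$. Let $\widehat X_1$ be the average of $\lfloor(1-2\eta)N\rfloor$ independent copies of
\[
 J(\lambda)\{S(\lambda,\theta)-\nabla\wt\zeta(\lambda)\},\qquad\lambda\sim w,\quad\theta\sim\pi'_\lambda .
\]
Each copy has mean $\int J\nabla\Delta\dd w=\int\Delta\dd\wt\alpha$. The covariance matrix of $S$ under $\pi'_\lambda$ is at most $ne^{6\varepsilon}\wt I$. By \eqref{eq:flow} and \eqref{eq:pilot}, each copy thus has second moment at most $(ne^{6\varepsilon}+C)W(\wt\alpha,\wt I)^2$.

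The functional $W(\cdot,I)$ is a seminorm bounded by a multiple of the total variation norm, and $\|\wt\alpha-\alpha\|_{\mathrm{TV}}\le C\varepsilon$. Hence $W(\wt\alpha,\wt I)\le e^{3\varepsilon/2}(W+C\varepsilon)$, and
\begin{equation}
\label{eq:linear}
 s\E\Big|\widehat X_1-\int\Delta\dd\wt\alpha\Big|^2\le e^{9\varepsilon}(W+C\varepsilon)^2+o(1).
\end{equation}

\emph{Step 3: the nonlinear terms.}
We estimate the exponential series by products of independent estimates, an idea that goes back at least to \citet{bhanot}. To form one replicate, draw $\lambda\sim\wt u$ and compute conditionally independent variables $H_1,\dots,H_r$. Each is the average of $\lceil n/\eta^2\rceil$ path draws at $\lambda$ relative to $\wt\zeta$. Thus $\E[H_j|\lambda]=\Delta(\lambda)$ and $\E[H_j^2|\lambda]\le C\eta^2$. The variable $Q=\sum_{j=2}^rH_1\cdots H_j/j!$ satisfies
\[
 \big|\E[Q|\lambda]-(e^{\Delta(\lambda)}-1-\Delta(\lambda))\big|\le C\eta^{r+1}=C\eta/s,
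 \qquad\E Q^2\le C\eta^4 .
\]
A budget of $\eta N$ draws pays for at least $s\eta^3/C$ independent replicates. Let $\widehat X_2$ be the average of $(\chi(\lambda)-\wt T)Q$ over them. Let $\widehat Y$ be the average of $1+H_1+Q$, projected onto $[1-\sqrt\eta,1+\sqrt\eta]$. This interval contains $Y$, so
\begin{equation}
\label{eq:nonlinear}
 \E\Big|\widehat X_2-\int(e^\Delta-1-\Delta)\dd\wt\alpha\Big|^2\le\frac{C\eta}s,
 \qquad\E|\widehat Y-Y|^2\le\frac C{s\eta}.
\end{equation}

\emph{Step 4: the estimate.}
Put $\widehat X=\widehat X_1+\widehat X_2$, and let $\hT$ be the projection of $\wt T+\widehat X/\widehat Y$ onto the unit ball. The procedure uses at most $N$ draws and does not involve $\zeta$ or $I$. We have
\[
 \frac{\widehat X}{\widehat Y}-\frac XY=\frac{\widehat X-X}{\widehat Y}+\frac{X(Y-\widehat Y)}{Y\widehat Y}.
\]
By \eqref{eq:nonlinear} and $|X|\le C\eta$, the second term has mean square at most $C\eta/s$. The first term is controlled by \eqref{eq:linear} and \eqref{eq:nonlinear}, since $\widehat Y\ge1-\sqrt\eta$. The event $E^c$ contributes at most $4\,\mathbb P(E^c)\le C\eta/s$ to the risk. Therefore
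\[
 \limsup_{n\to\infty}\frac Nn\,\mathcal R_{n,N}(\varepsilon)\le e^{9\varepsilon}(W+C\varepsilon)^2,
\]
and letting $\varepsilon\to0$ completes the proof. \qed

\end{document}
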